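# A Converse Theorem for Cost-Independent Distributed Optimization with Second-Order Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yi, Yao, Yang, George and Johansson gave a distributed algorithm that steers double integrators to the minimizer of a sum of convex costs, with gains that do not depend on the costs. We prove a converse. Consider any continuous, finite-dimensional, time-invariant controller, distributed or not, that senses each private gradient at the position of its agent. Suppose that, for all smooth strongly convex costs, the closed loop has a globally attractive optimal equilibrium with a Hurwitz linearization. In dimension at least three, the force on each second-order agent at that equilibrium must then respond linearly to changes of any size in its own gradient. Hence no such controller keeps even one of these agents within an input bound. The same holds in the plane under a mirror symmetry. We also show that, in dimension at least two and for any gains, saturating the algorithm of Yi et al. creates limit cycles for costs with condition number arbitrarily close to one. Finally, on connected undirected graphs and for bounded initial speeds, one shared counter that is incremented at finitely many events restores convergence under any input bound.

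## I. INTRODUCTION

In the optimal consensus problem, a group of agents must meet at the minimizer of a sum of private cost functions. Continuous-time solutions are available for single integrators [2], [3] and for double integrators [1], [4]. When the agents are mechanical systems and each gradient is measured at the current position, the curvature of the costs is typically unknown. One would then like gains that work for every cost.

The algorithm in [1] has this property. One inequality between its gains guarantees convergence for all convex costs whose sum has a minimizer, on all connected undirected graphs. For a single agent it is the heavy ball with friction [5]. Its input, however, is linear in the gradient and therefore unbounded, whereas actuators saturate [6], [7]. For a single first-order agent this is harmless, since a saturated gradient still points downhill. It is natural to ask how much freedom there is at second order.

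Several restrictions on such algorithms are known. In [8], a class of first-order laws is shown to be unable to reach optimal consensus unless the private costs have a common minimizer. In [9], high-order linear consensus is shown to lose stability as the network grows. Necessary conditions on linear or linearized optimization algorithms are derived in [10], [11]. Saturated linear feedback cannot globally stabilize three or more integrators [12], although nested saturations can [13]. The discrete-time heavy ball method can cycle on strongly convex costs [14], [15], but its continuous-time counterpart cannot. We know of no earlier result that restricts the nonlinear form of all cost-independent second-order controllers.

In this paper, we show that the linear gradient term of [1] is forced. The contributions are as follows.

1. Let a continuous, finite-dimensional, time-invariant controller make the optimum globally attractive, with a Hurwitz linearization, for all smooth strongly convex costs on $\mathbb R^p$, $p\ge3$. Then each second-order agent obeys Newton's law at equilibrium: a change $g$ of its gradient produces the acceleration $-Pg$, with $P$ symmetric positive definite (Theorem 1). The controller may be nonlinear, dynamic, heterogeneous and centralized. In particular, it cannot be bounded.
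2. Under two local conditions, which need no differentiability, any other response produces a periodic solution for some analytic strongly convex cost (Theorem 2). Both theorems extend to $p=2$ if the response commutes with a reflection.
3. For the saturated version of [1] with $p\ge2$, the oscillation can be made stable among synchronized motions, with a condition number arbitrarily close to one (Theorem 3).
4. A memory that is never reset removes the obstruction. On connected undirected graphs, with bounded initial speeds and instantly relayed events, doubling a common virtual mass finitely often gives convergence under any input bound (Theorem 4).

A nonlinear function of a gradient field is in general not conservative, and such forces can do work along closed paths [16]. The difficulty is to obtain an exact closed orbit from a *convex* cost when almost nothing is known about the controller. We build the cost as a long billiard table with a corner at one end, and we close the orbit by a degree argument.

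Section II formulates the problem. Section III states the converse results, and Section IV gives the event-triggered algorithm. Section V contains examples and Section VI concludes. The proofs are in the Appendix.

**Notations**: $\|\cdot\|$ is the Euclidean norm, $I$ is an identity matrix, and $A^\dagger$ is the pseudoinverse of $A$. The set $\mathcal F$ consists of all $C^\infty$ functions $f:\mathbb R^p\to\mathbb R$ with $mI\le\nabla^2f\le MI$ for some $0<m\le M$. For $U>0$, $\operatorname{sat}_U(w)=Uw/\max\{U,\|w\|\}$. A map $\sigma:\mathbb R^2\to\mathbb R^2$ is *mirror symmetric* if $\sigma(Qg)=Q\sigma(g)$ for all $g$ and some orthogonal reflection $Q$. Degree and index are those of Brouwer [18].

## II. PRELIMINARIES

### A. A Cost-Independent Algorithm

Agent $i\in\{1,\dots,n\}$ has a position $x_i\in\mathbb R^p$ and a private cost $f_i$. All agents should converge to a common point $x^*\in\arg\min\sum_if_i$. Let $L=(L_{ij})$ be the Laplacian of a connected weighted undirected graph. For $\ddot x_i=u_i$, the algorithm of [1] is
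$$
\begin{aligned}
u_i&=-\gamma\dot x_i-w_i,\qquad \dot v_i=\beta\sum_jL_{ij}x_j,\qquad\sum_iv_i(0)=0,\\
w_i&=\alpha\beta\sum_jL_{ij}x_j+\theta v_i+\alpha\nabla f_i(x_i),
\end{aligned}\tag{1}
$$
with positive gains satisfying $\theta<\alpha\gamma$.

Suppose that the costs are convex with locally Lipschitz gradients. Suppose also that their sum is restricted strongly convex, that is, $\sum_i\nabla f_i(x)^\top(x-x^*)\ge m\|x-x^*\|^2$ for all $x$ and some $m>0$. Then every $x_i(t)$ converges to $x^*$ exponentially [1, Theorem 1].

### B. Problem Formulation

We consider agents of orders $r_i\ge1$ and all controllers of the form
$$
\begin{aligned}
x_i^{(r_i)}&=u_i\big(\boldsymbol z,\nabla f_1(x_1),\dots,\nabla f_n(x_n)\big),\\
\dot\zeta&=\Psi\big(\boldsymbol z,\nabla f_1(x_1),\dots,\nabla f_n(x_n)\big).
\end{aligned}\tag{2}
$$
The state $\boldsymbol z$ collects $x_i,\dots,x_i^{(r_i-1)}$ for all $i$, together with a controller state $\zeta$ in a finite-dimensional vector space. The maps $u_i$ and $\Psi$ are continuous and do not depend on the costs. They may depend on the graph, and they need not respect it.

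**Definition 1.** The controller (2) is *universal* if, for all $f_1,\dots,f_n\in\mathcal F$, there is an equilibrium $\boldsymbol z^*$ with $x_1=\dots=x_n=x^*$ such that

- every solution converges to $\boldsymbol z^*$;
- the maps in (2) are $C^1$ near $(\boldsymbol z^*,g_1^*,\dots,g_n^*)$, where $g_i^*=\nabla f_i(x^*)$, and the linearization at $\boldsymbol z^*$ is Hurwitz.

By [1, Theorem 1] and its proof, (1) is universal, with $\zeta=(v_1,\dots,v_n)$ ranging over the subspace $\sum_iv_i=0$.

The *rest force* of agent $i$ at $\boldsymbol z^*$ is
$$
\sigma_i(g)=-u_i(\boldsymbol z^*,g_1^*,\dots,g_i^*+g,\dots,g_n^*),\qquad g\in\mathbb R^p .
$$
It is the immediate response to a change in the agent's own gradient. For (1), $\sigma_i(g)=\alpha g$.

## III. THE FORM OF COST-INDEPENDENT ALGORITHMS

Our main result determines the rest force of a universal controller.

**Theorem 1.** *Let (2) be universal. Then $r_i\le2$ for every $i$. Moreover, let $r_i=2$, and let $\sigma_i$ be the rest force at the equilibrium belonging to any costs in $\mathcal F$. If $p\ge3$, or if $p=2$ and $\sigma_i$ is mirror symmetric, then there is a symmetric positive definite matrix $P$ such that*
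$$
\sigma_i(g)=Pg\qquad\text{for all } g\in\mathbb R^p. \tag{3}
$$

*Proof.* See Appendix C. The bound on the order is a classical root-locus argument. The new statement is (3), which rests on Theorem 2 below. ∎

**Corollary 1.** *Let $p\ge3$. If some second-order agent has a bounded input map $u_i$, then (2) is not universal.*

**Remark 1.** Already for one agent, Theorem 1 is sharp in several respects.

- Every symmetric $P>0$ occurs, since $\ddot x=-\dot x-P\nabla f(x)$ is universal.
- There is no such restriction at first order, since $\dot x=-\operatorname{sat}_U(\nabla f(x))$ is universal.
- There is none for $p=1$. Indeed, $\ddot x=-\dot x-\operatorname{sat}_U(f'(x))$ dissipates the energy $\dot x^2/2+\int_{x^*}^x\operatorname{sat}_U(f')$.
- It matters where the gradient is sensed. The law $\ddot x=-\dot x-\operatorname{sat}_U(\nabla f(x+\dot x))$ is a convergent first-order flow for $x+\dot x$.

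Hamiltonian descent [17] applies a nonlinearity to the momentum. Its acceleration remains affine in the gradient, in agreement with (3).

To describe what happens when (3) fails, we view the network from one second-order agent. Fix all other costs, and collect all other states, including $\zeta$, in $\xi\in\mathbb R^q$, $q\ge0$. Shift the position, the gradient and $\xi$ so that their equilibrium values are zero. Then
$$
\ddot x=\phi(x,\dot x,\nabla f(x),\xi),\qquad\dot\xi=\psi(x,\dot x,\nabla f(x),\xi),\tag{4}
$$
where $\phi$ and $\psi$ are continuous. Put
$$
\Phi(g,\xi)=(\phi,\psi)(0,0,g,\xi),\qquad\sigma(g)=-\phi(0,0,g,0).
$$

**Assumption 1.** (Nondegenerate rest state) The origin is an isolated zero of $\Phi$ with nonzero index.

**Assumption 2.** (Downhill response) $g^\top\sigma(g)>0$ for all sufficiently small $g\ne0$.

Appendix C shows that universal controllers satisfy both assumptions. If $q=0$, then Assumption 2 implies Assumption 1.

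**Theorem 2.** *Suppose that Assumptions 1 and 2 hold, and that $p\ge3$, or $p=2$ and $\sigma$ is mirror symmetric. Suppose that $\sigma$ is not a symmetric linear map. Then there is $\kappa>1$ with the following property. For every sufficiently large $m$, there is a real-analytic $f$ with $mI\le\nabla^2f\le\kappa mI$ for which (4) has a periodic solution with nonconstant $x$.*

*Proof.* See Appendix B. The cost is a regularized log-sum-exp of four affine functions. ∎

**Remark 2.** Theorem 2 applies to (1) for every $p\ge2$ as soon as one agent saturates, in norm or componentwise. The saturation does not change the controller near the equilibrium, so both assumptions persist. Only the cost of that agent has to be chosen. The theorem also covers non-Lipschitz laws such as $\ddot x=-\gamma\dot x-\|\nabla f\|^{\nu-1}\nabla f$ with $0<\nu<1$.

The orbit in Theorem 2 need not be stable, and $\kappa$ may be large. For the saturated version of (1), both points can be improved. Let $u_i=-\operatorname{sat}_U(\gamma\dot x_i+w_i)$. If all agents have the same cost $f$ and the same initial state, with $v_i(0)=0$, then on every graph they move together according to
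$$
\ddot x=-\operatorname{sat}_U\big(\gamma\dot x+\alpha\nabla f(x)\big).\tag{5}
$$

**Theorem 3.** *Let $p\ge2$, $\alpha,\gamma,U>0$ and $\kappa>1$. There are $m>0$ and $f\in\mathcal F$ with $mI\le\nabla^2f\le\kappa mI$ such that (5) has a nonconstant, orbitally exponentially stable periodic solution.*

*Proof.* See Appendix D. ∎

**Remark 3.** Thus (5) fails to converge from an open set of initial states. For $n\ge2$, we claim stability only among synchronized motions. The costs in Theorems 2 and 3 are stiff and the oscillations in position are small, so approximate convergence is not excluded. On the orbit of Theorem 3, however, the input is saturated at all times.

## IV. EVENT-TRIGGERED MASS DOUBLING

In Definition 1, the controller state returns to one rest value, whatever happened before. We now drop this requirement in a simple way. Replace the input in (1) by
$$
u_i=-\gamma\dot x_i-2^{-k}w_i,\tag{6}
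$$
where the common counter $k$ starts at zero. An event occurs whenever
$$
\|w_i\|\ge2^{k}U/2\qquad\text{for some } i.\tag{7}
$$
Agent $i$ detects this locally and announces it. The announcement is relayed through the graph without delay, and all agents increase $k$ by one. At $t=0$, this is repeated until (7) fails.

Lowering a gain to avoid saturation is a standard idea [20]. The point here is that the process stops, although nothing is known about the costs or the graph.

**Theorem 4.** *Let the graph be undirected and connected, and let $\theta<\alpha\gamma$. Let each $f_i$ be convex with a locally Lipschitz gradient, and let $\sum_if_i$ have a minimizer. Suppose that $\|\dot x_i(0)\|\le U/(2\gamma)$ for all $i$. Then, under (6) and (7),*

*(i) $\|u_i(t)\|\le U$ for all $i$ and $t\ge0$;*

*(ii) only finitely many events occur;*

*(iii) all $x_i(t)$ converge to a common minimizer, exponentially if $\sum_if_i$ is restricted strongly convex.*

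*Proof.* See Appendix E. ∎

**Remark 4.** As in (1), positions are exchanged continuously, and no velocities or gradients are sent. The bound on the initial speeds is not what circumvents Theorem 2, since the orbits constructed there are arbitrarily slow.

## V. EXAMPLES

The following hand computations illustrate the mechanism. For two gradients $g_1,g_2$, write
$$
c_{kl}=g_k^\top\sigma(g_l),\qquad\Delta=c_{12}-c_{21}.
$$
The proof of Theorem 2 needs a path of pairs $(g_1,g_2)$ along which $\Delta$ takes both signs and
$$
0<c_{12}<\min\{c_{11},c_{22}\}.\tag{8}
$$

First let $\sigma=\operatorname{sat}_1$ in the plane. Take $g_1=(2,0)$ and $g_2=s(1/2,\sqrt3/2)$, with $3/2\le s\le5/2$. Then $c_{11}=2$, $c_{22}=s$, $c_{12}=1$ and $\Delta=1-s/2$.

Consider a frictionless agent on the cost $\max\{0,g_1^\top x,g_2^\top x\}$ that climbs the first face to height $H$ and descends along the second. It loses kinetic energy $H/2$ and regains $H/s$. For $s<2$, the corner therefore supplies energy, which can balance friction.

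Next let $\sigma$ clip each component to $[-1,1]$. Take $g_1=(2,1/4)$ and $g_2=(1/4,s)$, with the same range of $s$. Then $c_{11}=33/16$, $c_{22}=s+1/16$, $c_{12}=3/4$ and $\Delta=(2-s)/4$. Again (8) holds and $\Delta$ changes sign.

## VI. CONCLUSION

We showed that, in dimension at least three, a universal controller must give each second-order agent a linear, symmetric and positive definite rest force. Cost independence in the sense of Definition 1 is therefore incompatible with input bounds. Under the conditions of Theorem 4, a single monotone counter reconciles the two. The planar case without mirror symmetry remains open, as does the case of discontinuous feedback.

## REFERENCES

[1] X. Yi, L. Yao, T. Yang, J. George, and K. H. Johansson, "Distributed optimization for second-order multi-agent systems with dynamic event-triggered communication," arXiv:1803.06380, 2018.

[2] J. Wang and N. Elia, "A control perspective for centralized and distributed convex optimization," in *IEEE Conference on Decision and Control and European Control Conference*, 2011.

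[3] S. S. Kia, J. Cortés, and S. Martínez, "Distributed convex optimization via continuous-time coordination algorithms with discrete-time communication," *Automatica*, vol. 55, 2015.

[4] Y. Zhang and Y. Hong, "Distributed optimization design for second-order multi-agent systems," in *Chinese Control Conference*, 2014.

[5] H. Attouch, X. Goudou, and P. Redont, "The heavy ball with friction method, I," *Communications in Contemporary Mathematics*, vol. 2, 2000.

[6] Y. Xie and Z. Lin, "Global optimal consensus for multi-agent systems with bounded controls," *Systems & Control Letters*, vol. 102, 2017.

[7] T. Yang, Y. Wan, H. Wang, and Z. Lin, "Global optimal consensus for discrete-time multi-agent systems with bounded controls," *Automatica*, vol. 97, 2018.

[8] G. Shi, A. Proutiere, and K. H. Johansson, "Distributed optimization: Convergence conditions from a dynamical system perspective," arXiv:1210.6685, 2012.

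[9] E. Tegling, B. Bamieh, and H. Sandberg, "Scale fragilities in localized consensus dynamics," arXiv:2203.11708, 2022.

[10] A. Sundararajan, B. Van Scoy, and L. Lessard, "A canonical form for first-order distributed optimization algorithms," arXiv:1809.08709, 2018.

[11] M. Muehlebach and M. I. Jordan, "Continuous-time lower bounds for gradient-based algorithms," arXiv:2002.03546, 2020.

[12] A. T. Fuller, "In-the-large stability of relay and saturating control systems with linear controllers," *International Journal of Control*, vol. 10, 1969.

[13] A. R. Teel, "Global stabilization and restricted tracking for multiple integrators with bounded controls," *Systems & Control Letters*, vol. 18, 1992.

[14] L. Lessard, B. Recht, and A. Packard, "Analysis and design of optimization algorithms via integral quadratic constraints," *SIAM Journal on Optimization*, vol. 26, 2016.

[15] B. Goujaud, A. Taylor, and A. Dieuleveut, "Provable non-accelerations of the heavy-ball method," arXiv:2307.11291, 2023.

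[16] M. V. Berry and P. Shukla, "Classical dynamics with curl forces, and motion driven by time-dependent flux," *Journal of Physics A*, vol. 45, 2012.

[17] C. J. Maddison, D. Paulin, Y. W. Teh, B. O'Donoghue, and A. Doucet, "Hamiltonian descent methods," arXiv:1809.05042, 2018.

[18] K. Deimling, *Nonlinear Functional Analysis*. Springer, 1985.

[19] J. Guckenheimer and P. Holmes, *Nonlinear Oscillations, Dynamical Systems, and Bifurcations of Vector Fields*. Springer, 1983.

[20] Z. Lin, *Low Gain Feedback*. Springer, 1999.

## APPENDIX

### A. A Useful Lemma

**Lemma 1.** *Let $\sigma:\mathbb R^p\to\mathbb R^p$ be continuous and satisfy Assumption 2. Let $p\ge3$, or let $p=2$ and $\sigma$ be mirror symmetric. If $\sigma$ is not a symmetric linear map, then there is a continuous path $(g_1(\vartheta),g_2(\vartheta))$, $\vartheta\in[0,1]$, along which (8) holds and for which $\Delta(0)<0<\Delta(1)$.*

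*Proof.* Suppose that there is no such path. Let $B=\{g:0<\|g\|<b\}$, with $b\le\infty$, be the largest punctured ball on which $g^\top\sigma(g)>0$. We work in $B\times B$ and put
$$
Z=\{c_{12}=0\},\qquad S^\pm=\{\pm c_{12}>0\}.
$$
For fixed $g_2$, the sections of these sets are a punctured ball of dimension $p-1$ and two open half-balls. Their normal $\sigma(g_2)\neq0$ depends continuously on $g_2$. Hence $S^+$ and $S^-$ are connected, and each has boundary $Z$. If $p\ge3$, then $Z$ is path connected. If $p=2$, it has two components, distinguished by the sign of $\det[g_1,\sigma(g_2)]$.

(i) *$\Delta$ has one sign in a collar of $Z$.* The open set $\{c_{12}<\min\{c_{11},c_{22}\}\}$ contains $Z$. Let $\mathcal C$ consist of the points $(g_1+t\sigma(g_2),g_2)$, with $(g_1,g_2)\in Z$ and $t>0$, for which the whole segment from $(g_1,g_2)$ lies in this open set. Then (8) holds on $\mathcal C$. Also, each point of $Z$ has a neighborhood whose intersection with $S^+$ lies in $\mathcal C$.

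The part of $\mathcal C$ over a component of $Z$ is path connected: decrease $t$, follow a path in $Z$ at a small constant $t$, and increase $t$ again. So $\Delta$ cannot take both signs on that part. For $p=2$, the reflection exchanges the two parts and preserves $\Delta$. In all cases, there is therefore a sign $\varsigma\in\{+,-\}$ with $\varsigma\Delta\ge0$ on $\mathcal C$. By continuity, $\varsigma c_{21}\le0$ on $Z$.

(ii) *$\Delta$ vanishes on one side of $Z$.* Let $J(g_1,g_2)=(g_2,g_1)$. The set $JS^\varsigma=\{\varsigma c_{21}>0\}$ is connected and misses $Z$. It meets $S^\varsigma$ at the points $(g,\varsigma g)$. Thus $JS^\varsigma\subseteq S^\varsigma$, and equality holds because $J$ is an involution. It follows that $J$ preserves $Z$, $S^+$ and $S^-$.

Consequently, each point of $Z$ has an open neighborhood $N$ such that both $N\cap S^+$ and $J(N\cap S^+)$ lie in $\mathcal C$. Since $\Delta\circ J=-\Delta$, we obtain $\Delta=0$ on $N\cap S^+$.

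(iii) *$\sigma$ is linear.* Let $g_2\in B$. By (ii), there are a nonempty open set $B_1$ and a neighborhood $B_2$ of $g_2$ such that
$$
g^\top\sigma(g')=g'^\top\sigma(g)\qquad\text{for all } g\in B_1,\ g'\in B_2 .
$$
Letting $g$ run through a basis of $\mathbb R^p$ contained in $B_1$ shows that $\sigma$ agrees with a linear map on $B_2$. Since $B$ is connected, $\sigma(g)=Pg$ on $B$ for a single matrix $P$. The displayed identity makes $P$ symmetric, and Assumption 2 makes it positive definite.

If $b$ were finite, then $g^\top\sigma(g)>0$ would hold on the sphere $\|g\|=b$, and hence on a larger punctured ball. Therefore $b=\infty$, and $\sigma$ is a symmetric linear map. This is a contradiction. ∎

### B. Proof of Theorem 2

The proof has four steps. We first build a closed orbit for a piecewise affine cost with frozen controller state, and then pass to (4).

**(i) A family of paths.** Take $g_1(\vartheta)$ and $g_2(\vartheta)$ from Lemma 1. Fix $\varrho>0$ such that $g^\top\sigma(g)>0$ for $\|g\|=\varrho$, and such that the origin is the only zero of $\Phi$ in $\|(g,\xi)\|\le\varrho$.

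The parameter $\omega=(g_0,\xi,\vartheta,z,Y,s)$, with $g_0,z,Y\in\mathbb R^p$ and $s\in\mathbb R$, ranges over
$$
\Omega=\{\|(g_0,\xi)\|\le\varrho\}\times[0,1]\times\{\|z\|\le R_1\}\times\{\|(Y,s)\|\le R_2\}.
$$
The radii $R_1,R_2$, and afterwards a large number $\Lambda>R_2+1$, are chosen below. Put
$$
\begin{gathered}
\tau=\|z\|,\qquad g_3=\varrho z/\|z\|,\qquad T=2\Lambda+2+\tau,\\
a_k=-\phi(0,0,g_k,\xi),\qquad\psi_k=\psi(0,0,g_k,\xi),\qquad h_k=g_k-g_0,\qquad d=a_1+a_2 .
\end{gathered}
$$
Divide $[0,T]$ into six consecutive labeled intervals:

| Length | $\Lambda+s-1$ | $1$ | $1$ | $\Lambda-s$ | $\tau$ | $1$ |
|---|---|---|---|---|---|---|
| Label | 0 | 1 | 2 | 0 | 3 | 0 |

Let $X_\omega$ be the $C^1$ path with $X_\omega(0)=0$ and $X_\omega'(0)=Y/T+d/2$, whose acceleration is zero on label $0$ and $-a_k$ on label $k=1,2,3$. Its displacements on labels $1$, $2$ and $3$ are
$$
Y/T+a_2/2,\qquad Y/T-a_1/2,\qquad\tau\big(Y/T-(d+\tau a_3)/2\big).\tag{9}
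$$
Let $\ell_0(X)=g_0^\top X$. For $k=1,2,3$, let $\ell_k$ be the affine function with gradient $g_k$ that agrees with the function of the preceding label at the point where label $k$ begins.

Define $E=(E_1,\dots,E_6)$ on $\Omega$ by
$$
\begin{aligned}
E_1&=\phi(0,0,g_0,\xi),\\
E_2&=(2\Lambda\psi_0+\psi_1+\psi_2+\tau\psi_3)/T,\\
E_3&=h_1^\top(a_2+2Y/T)-h_2^\top(a_1-2Y/T),\\
E_4&=d+\tau a_3,\\
E_5&=Y+sd+(a_2-a_1)/2-(1+\tau/2)E_4,\\
E_6&=\tau h_3^\top(Y-TE_4/2).
\end{aligned}
$$
All terms involving $g_3$ carry a factor $\tau$, so $E$ extends continuously to $z=0$. The components have the following meaning.

- $E_1=0$ says that the force on label $0$ is indeed zero.
- By (9), $E_3=0$ says that $\ell_2=\ell_0$ where label $2$ ends, and $E_6=0$ says that $\ell_3=\ell_0$ where label $3$ ends.
- $E_2$ is the mean of $\psi$ along the path, $E_4=X_\omega'(0)-X_\omega'(T)$, and $E_5=X_\omega(T)$.

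**(ii) $E$ has nonzero degree.** Scaling the multiples of $E_4$ in $E_5$ and $E_6$ down to zero is a homotopy that does not change the zero set. As $\Lambda\to\infty$, the resulting map converges uniformly on $\Omega$ to
$$
E^\infty=\Big(\Phi(g_0,\xi);\ \ h_1^\top a_2-h_2^\top a_1;\ \ d+\tau a_3;\ \ Y+sd+\tfrac{a_2-a_1}2,\ \tau h_3^\top Y\Big).
$$
We examine its four blocks in turn.

The first block vanishes only at $(g_0,\xi)=0$. There, the second block equals $\Delta(\vartheta)$, which is negative at $0$ and positive at $1$. Also $z^\top(\tau a_3)\ge c_0\|z\|^2$ for some $c_0>0$. We can thus fix $R_1$ so that $z^\top(d+\tau a_3)>0$ for $\|z\|=R_1$.

Suppose that the first three blocks vanish. Then $g_1^\top d=c_{11}+c_{12}>0$, so $d\ne0$ and $\tau>0$. Moreover,
$$
\tau h_3^\top d=-\tau^2g_3^\top a_3<0 .
$$
For $t\in[0,1]$, replace the fourth block by
$$
\Big(Y+sd+(1-t)\tfrac{a_2-a_1}2,\ \ \big((1-t)\tau h_3-td\big)^\top Y\Big).
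$$
This map is affine in $(Y,s)$, with determinant $-((1-t)\tau h_3-td)^\top d>0$. By compactness its zeros are bounded, and we fix $R_2$ larger than their norms.

At $t=1$ the fourth block is $(Y+sd,-d^\top Y)$. The straight line from this map to the identity consists of nonsingular maps. After that deformation, deform the third block linearly to $z$, and then the second to $\vartheta-1/2$. No zero lies on $\partial\Omega$ during any of these homotopies.

Hence the degree of $E^\infty$ equals the index of $\Phi$, which is nonzero by Assumption 1. For large $\Lambda$, the map $E$ therefore has no zero on $\partial\Omega$ and has nonzero degree. Its zeros approach those of $E^\infty$ as $\Lambda\to\infty$.

**(iii) The zeros of $E$ are orbits of a convex cost.** Call $\omega$ *regular* if $\tau>0$ and the following conditions hold along $X_\omega$.

- Except at the five switching times, the function $\ell_k$ of the current label is strictly larger than the other three.
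- At each switching time, exactly the two functions of the adjacent labels are maximal, and their difference has a nonzero time derivative.

We show that all zeros of $E$ are regular when $\Lambda$ is large. At a zero of $E^\infty$, we have $h_k=g_k$ and, by (8),
$$
c_{12}=c_{21}=:c,\qquad0<c<\min\{c_{11},c_{22}\}.
$$
At a zero of $E$, put $\lambda_k=(\ell_k-\ell_0)\circ X_\omega$. The following table comes from (9). Its zero entries are exact, and the others hold up to errors that vanish uniformly as $\Lambda\to\infty$.

| Label | Function | Initial value | Final value | Second derivative |
|---|---|---|---|---|
| 1 | $\lambda_1$ | $0$ | $c/2$ | $-c_{11}$ |
| 1 | $\lambda_1-\lambda_2$ | $(c_{22}-c)/2$ | $0$ | $c-c_{11}$ |
| 2 | $\lambda_2$ | $c/2$ | $0$ | $-c_{22}$ |
| 2 | $\lambda_2-\lambda_1$ | $0$ | $(c_{11}-c)/2$ | $c-c_{22}$ |
| 3 | $\lambda_3$ | $0$ | $0$ | $-g_3^\top a_3$ |

Each function is strictly concave with nonnegative end values. It is thus positive inside its interval, and it has a nonzero slope at each end where it vanishes.

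Since $E_4=E_5=0$, the last and first intervals join into one straight flight. The closed path therefore has two flights, of durations $\Lambda\pm s$ and velocities $\pm d/2+o(1)$.

For $k=1,2$, the function $\lambda_k$ increases on the flight toward label $1$ and decreases on the flight after label $2$. In both cases the rate is $(c_{kk}+c)/2+o(1)$. So $\lambda_1$ and $\lambda_2$ are negative inside both flights, and they tend to $-\infty$ on label $3$ as $\Lambda\to\infty$.

Similarly, $\lambda_3$ has slopes $\pm\tau g_3^\top a_3/2+o(1)$ at the ends of label $3$, and these are bounded away from zero. So $\lambda_3$ is negative inside both flights and tends to $-\infty$ on labels $1$ and $2$. This proves regularity for large $\Lambda$, and we now fix $\Lambda$.

On the set $\{E_1=E_3=E_6=0\}$, the required equalities at the switching times hold exactly. Regularity is therefore an open condition on this set. By compactness, there is $\eta>0$ such that $\|E\|>\eta$ on $\partial\Omega$ and every point of
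$$
K=\{\omega\in\Omega:\ E_1=E_3=E_6=0,\ \|E\|\le\eta\}
$$
is regular.

**(iv) Closing the orbit of (4).** For $\omega\in K$ and $\delta,\epsilon>0$, put
$$
F(X)=\delta\log\sum_{k=0}^3e^{\ell_k(X)/\delta}+\frac\delta2\|X\|^2,\qquad f(x)=\epsilon^2F(x/\epsilon^2).
$$
With $x(t)=\epsilon^2X(t/\epsilon)$ and the controller state written as $\Xi(t/\epsilon)$, system (4) becomes
$$
X''=\phi(\epsilon^2X,\epsilon X',\nabla F(X),\Xi),\qquad\Xi'=\epsilon\,\psi(\epsilon^2X,\epsilon X',\nabla F(X),\Xi).\tag{10}
$$
To obtain unique solutions, first replace $(\phi,\psi)$ by smooth maps $(\phi^j,\psi^j)$ that converge to it locally uniformly. Solve (10) from $X(0)=0$, $X'(0)=X_\omega'(0)$ and $\Xi(0)=\xi$.

We claim that $X-X_\omega\to0$ in $C^1[0,T]$ and $\Xi\to\xi$, uniformly in $\omega\in K$, as $(\delta,\epsilon,1/j)\to0$.

For any fixed bound on $(X,X')$, once $\delta$ and $\epsilon$ are small, the first three arguments in (10) lie in a compact set that does not depend on that bound. Hence the solutions exist on $[0,T]$ with uniformly bounded accelerations, and $\Xi-\xi=O(\epsilon)$.

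Take any sequence of parameters converging to some $\omega\in K$, with $(\delta,\epsilon,1/j)\to0$. By the Arzelà–Ascoli theorem, a subsequence of the solutions converges in $C^1$. The limit has the initial data of $X_\omega$. It has acceleration $-a_k$ wherever $\ell_k$ alone is maximal, and $a_0=0$ on $K$.

The limit therefore agrees with $X_\omega$ up to the first switching time. Its velocity there is continuous and transversal, so it enters the region of the next label at once. By induction it equals $X_\omega$. This proves the claim.

By the claim and dominated convergence, the continuous map
$$
\tilde E(\omega)=\Big(\frac{\Xi(T)-\Xi(0)}{\epsilon T},\ X'(0)-X'(T),\ X(T)\Big)
$$
converges to $(E_2,E_4,E_5)$ uniformly on $K$. So there is $\delta_0>0$ such that the difference has norm at most $\eta$ whenever $\delta,\epsilon,1/j\le\delta_0$.

Use Tietze's theorem to extend this difference to $\Omega$ with the same bound, and add it to the components $(E_2,E_4,E_5)$ of $E$. The new map has the same degree as $E$, so it has a zero $\omega$. At this zero, $E_1=E_3=E_6=0$ and $\|E\|\le\eta$. Thus $\omega\in K$ and $\tilde E(\omega)=0$, which means that the solution is periodic.

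Fix $\delta=\delta_0$ and $\epsilon\le\delta_0$, and let $j\to\infty$. Compactness of $K$ and the Arzelà–Ascoli theorem give a periodic solution for $(\phi,\psi)$ itself. Its initial velocity is nonzero by regularity.

Finally, let $C$ bound all $\|g_k\|^2$ on $K$. Then
$$
\frac{\delta}{\epsilon^2}I\le\nabla^2f\le\frac{\delta+C/\delta}{\epsilon^2}I .
$$
The theorem follows with $m=\delta/\epsilon^2$ and $\kappa=1+C/\delta^2$. ∎

### C. Proof of Theorem 1

Fix costs in $\mathcal F$ and an agent $i$ with $r_i\ge2$. Add $b^\top x$ to $f_i$, and regard $b$ as an input. In deviation variables, the linearization at $\boldsymbol z^*$ has the form
$$
\dot{\boldsymbol z}=A\boldsymbol z+Bb,\qquad x_i=C\boldsymbol z,
$$
with $A$ Hurwitz. Put $G(s)=-C(sI-A)^{-1}B$ and $H=\sum_j\nabla^2f_j(x^*)$.

For small $b$, the implicit function theorem gives an equilibrium near $\boldsymbol z^*$. By universality, it is the optimal equilibrium of the modified costs. Its position has derivative $-H^{-1}$ at $b=0$. Hence
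$$
G(0)=H^{-1},\qquad G(s)=D\sigma_i(0)\,s^{-r_i}+O(s^{-r_i-1})\quad\text{as } s\to\infty .
$$

**(i) The order, and Assumption 2.** Let $e$ be a unit vector. Since $e^\top G(0)e>0$, we have $e^\top G(s)e=cs^{-\nu}(1+O(1/s))$ for some $c\ne0$ and $\nu\ge r_i$.

Adding $\frac m2(e^\top(x-x^*))^2$ to $f_i$ preserves the equilibrium $\boldsymbol z^*$. It changes the characteristic polynomial to
$$
\det(sI-A)\big(1+m\,e^\top G(s)e\big).
$$
By Rouché's theorem, for each solution $w$ of $w^\nu=-c$, this polynomial has a root $m^{1/\nu}(w+o(1))$ as $m\to\infty$. Some such $w$ has positive real part unless $\nu=2$ and $c>0$.

Universality therefore gives $r_i=2$ and $e^\top D\sigma_i(0)e>0$ for every $e$. Since $\sigma_i(0)=0$, Assumption 2 follows.

**(ii) Assumption 1.** Write the closed loop in the form (4), and suppose that $D\Phi(0)(g,\xi)=0$. Let $\boldsymbol z$ be the deviation with $x_i=\dot x_i=0$ and remaining components $\xi$. Then $A\boldsymbol z+Bg=0$, so $0=C\boldsymbol z=-H^{-1}g$. Hence $g=0$, and then $\boldsymbol z=0$. So $D\Phi(0)$ is nonsingular, and the index is $\pm1$.

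**(iii) Linearity.** Suppose that $\sigma_i$ is not a symmetric linear map, and take $f$ from Theorem 2. Replace $f_i$ by $f(x-x^*)+g_i^{*\top}x$, which belongs to $\mathcal F$. The network then has a nonconstant periodic solution, contrary to universality. Hence (3) holds with $P$ symmetric, and $P>0$ by (i). ∎

### D. Proof of Theorem 3

Put
$$
x(t)=U\epsilon^2X(t/\epsilon),\qquad f(x)=\frac{2U^2\epsilon^2}{\alpha}F\Big(\frac{x}{U\epsilon^2}\Big),\qquad\mu=\frac{\gamma\epsilon}2 .
$$
Then (5) becomes
$$
X''=-\frac{w}{\|w\|},\qquad w=\nabla F(X)+\mu X',\tag{11}
$$
as long as $\|w\|>1/2$. We may take $\mu>0$ as small as we like. The argument is a Melnikov perturbation [19] in four steps. In the first three, $p=2$.

**(i) A conservative system.** The equation $X''=-X/\|X\|$ has a circular orbit of each radius $R$, with energy $3R/2$. The radial frequency is $\sqrt3$ times the angular frequency. So the multipliers within an energy level are $e^{\pm2\pi\mathrm i\sqrt3}$, which are not real.

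Let $D$ be one plus the signed distance, positive outside, to an ellipse with semi-axes $1$ and $1+\eta$. For small $\eta>0$, the function $D$ is smooth on $1/2\le\|X\|\le3/2$ and satisfies $\|\nabla D\|=1$. It tends to $\|X\|$ with all derivatives as $\eta\to0$.

Using a fixed cutoff, choose $F_0$ equal to $D^2/2$ on $3/4\le\|X\|\le5/4$ and to $\|X\|^2/2$ outside the larger annulus. Then $\nabla^2F_0\to I$ uniformly as $\eta\to0$.

For $F=F_0$ and $\mu=0$, equation (11) reads $X''=-\nabla D(X)$ on the smaller annulus. It conserves $\mathcal E=\|X'\|^2/2+D(X)$. For small $\eta$, the implicit function theorem gives a smooth family of periodic orbits $X_{\mathcal E}$, for $\mathcal E$ near $\mathcal E_0=3/2$, with nonreal multipliers within each energy level.

These orbits are close to the circles, so their traces foliate an annulus. Let $\lambda(X)$ be the value of $\mathcal E-\mathcal E_0$ on the trace through $X$. Then $\nabla D^\top\nabla\lambda>0$.

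The function $D$ is not constant along $X_{\mathcal E_0}$. Otherwise this orbit would have constant speed and unit acceleration, so it would be a circle. But no level curve of $D$ is a circle, because these curves are parallel to the ellipse. Hence $\nabla D^\top X'\neq0$ somewhere on the orbit.

**(ii) Prescribing the energy balance.** Let $F=F_0+\mu h$, where $h$ is smooth and compactly supported, and put $\Pi=I-\nabla D\nabla D^\top$. Then
$$
X''=-\nabla D-\frac\mu D\Pi(\nabla h+X')+O(\mu^2).
$$
For a solution starting on $X_{\mathcal E}$, the energy changes in one turn by $\mu\mathcal M(\mathcal E)+O(\mu^2)$, where
$$
\mathcal M(\mathcal E)=-\oint_{X_{\mathcal E}}\frac{X'^\top\Pi(\nabla h+X')}{D}\,dt .
$$
Take $h=\chi\,(k_1\lambda+k_2\lambda^2)$. Here $\chi\ge0$ is a bump function supported near a point of $X_{\mathcal E_0}$ at which $\nabla D^\top X'\ne0$. Since $\nabla\lambda^\top X'=0$,
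$$
J_1:=-\oint_{X_{\mathcal E_0}}\frac{\chi\,X'^\top\Pi\nabla\lambda}{D}\,dt=\oint_{X_{\mathcal E_0}}\frac{\chi\,(\nabla D^\top X')(\nabla D^\top\nabla\lambda)}{D}\,dt\ne0 .
$$
The coefficient $k_1$ contributes $k_1J_1$ to $\mathcal M(\mathcal E_0)$. The coefficient $k_2$ contributes nothing to $\mathcal M(\mathcal E_0)$, and it contributes $2k_2J_1$ to $\mathcal M'(\mathcal E_0)$. We can thus choose $k_1$ and $k_2$ so that
$$
\mathcal M(\mathcal E_0)=0,\qquad\mathcal M'(\mathcal E_0)=-J_0/2,\qquad J_0:=\oint_{X_{\mathcal E_0}}\frac{dt}D>0 .
$$

**(iii) Stability.** On a section transversal to $X_{\mathcal E_0}$, use coordinates $(\mathcal E,y)\in\mathbb R\times\mathbb R^2$ in which the unperturbed orbits lie at $y=0$. The return map has the form
$$
(\mathcal E,y)\mapsto\big(\mathcal E+\mu N(\mathcal E,y,\mu),\ Q(\mathcal E,y,\mu)\big),
$$
with $N(\mathcal E,0,0)=\mathcal M(\mathcal E)$ and $Q(\mathcal E,0,0)=0$.

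At $(\mathcal E_0,0,0)$, the equations $N=0$ and $Q=y$ have a block triangular Jacobian in $(\mathcal E,y)$. Its diagonal blocks $\mathcal M'(\mathcal E_0)$ and $Q_y-I$ are nonsingular. So for small $\mu$ there is a fixed point within $O(\mu)$ of $(\mathcal E_0,0)$. The derivative of the return map there is
$$
\begin{pmatrix}1-\mu J_0/2+O(\mu^2)&O(\mu)\\ O(\mu)&Q_y+O(\mu)\end{pmatrix}.
$$
One eigenvalue is $1-\mu J_0/2+O(\mu^2)$, and the other two form a nonreal conjugate pair.

The divergence of (11) is $-\mu/\|w\|$. By Liouville's formula, the product of the three eigenvalues is $1-\mu J_0+O(\mu^2)$. The conjugate pair therefore has squared modulus $1-\mu J_0/2+O(\mu^2)$. For small $\mu>0$, all three eigenvalues lie inside the unit circle.

**(iv) Higher dimensions and conditioning.** If $p>2$, fix $1<\nu<\min\{\kappa,2\}$ before choosing $\eta$. Add $\nu Z^2/2$ to $F$ for each further coordinate $Z$. The plane is invariant, and each new variational equation is
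$$
Z''=-(\nu Z+\mu Z')/\|w(t)\| .
$$
Its multipliers are close to $e^{\pm2\pi\mathrm i\sqrt\nu}$, so they are not real. Their product is less than one, so they lie inside the unit circle.

Taking first $\eta$ and then $\mu$ small makes the condition number of $F$, and hence that of $f$, at most $\kappa$. ∎

### E. Proof of Theorem 4

**(i) The input bound.** The event rule keeps $\|2^{-k}w_i\|\le U/2$. By (6), the ball $\|\dot x_i\|\le U/(2\gamma)$ is then invariant. Hence $\|u_i\|\le U$.

**(ii) Finitely many events.** We split the Lyapunov function of [1] into two nonnegative parts. Stack the agents' variables, and write $L$ for $L\otimes I_p$. For a minimizer $x^*$, put
$$
\tilde x_i=x_i-x^*,\quad y_i=\dot x_i,\quad\tilde v_i=v_i+\tfrac\alpha\theta\nabla f_i(x^*),\quad\tilde g_i=\nabla f_i(x_i)-\nabla f_i(x^*).
$$
Then $w=\alpha\beta L\tilde x+\theta\tilde v+\alpha\tilde g$. Since $\sum_i\tilde v_i=0$, the vector $\tilde v$ lies in the range of $L$. Fix $a\in(\theta/\alpha,\gamma)$ and define
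$$
\begin{aligned}
V_1={}&\tfrac12\|y+a\tilde x\|^2+\tfrac{a(\gamma-a)}2\|\tilde x\|^2,\\
V_2={}&\alpha\sum_i\big(f_i(x_i)-f_i(x^*)-\nabla f_i(x^*)^\top\tilde x_i\big)\\
&+\tfrac{\alpha\beta}2\tilde x^\top L\tilde x+\theta\tilde v^\top\tilde x+\tfrac{a\theta}{2\beta}\tilde v^\top L^\dagger\tilde v .
\end{aligned}
$$
Convexity and completion of the square give
$$
V_2\ge\frac\theta{2\beta}\Big(a-\frac\theta\alpha\Big)\tilde v^\top L^\dagger\tilde v\ge0 .\tag{12}
$$
Between events,
$$
\begin{aligned}
\dot V_1&=-(\gamma-a)\|y\|^2-2^{-k}(y+a\tilde x)^\top w,\\
\dot V_2&=(y+a\tilde x)^\top w-(a\alpha-\theta)\beta\,\tilde x^\top L\tilde x-a\alpha\,\tilde x^\top\tilde g .
\end{aligned}
$$
Thus $V=V_1+2^{-k}V_2$ is nonincreasing between events. By (12), it does not increase at events either.

It follows that $x$ and $y$ are bounded, and that $\|\tilde v\|\le C_12^{k/2}$. Hence $\|w\|\le C_2(1+2^{k/2})$, with constants that do not depend on $t$ or $k$. Condition (7) therefore fails for all large $k$. So there are finitely many events, and the solution is bounded and exists for all time.

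**(iii) Convergence.** After the last event, LaSalle's principle gives a limit point in an invariant set on which $y=0$ and $Lx=0$. On this set, $w=0$. Summing over $i$ shows that the common position at the limit point is a minimizer.

Center $V$ at this minimizer. Then $V$ is nonincreasing and vanishes at a limit point, so $V\to0$. All agents therefore converge to that minimizer.

Finally, after the last event the algorithm is (1) with gains $(2^{-k}\alpha,\beta,\gamma,2^{-k}\theta)$, which still satisfy the gain condition. Under restricted strong convexity, exponential convergence follows from [1, Theorem 1], as stated in Section II-A. ∎
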